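# Trust-Region Search in Zero-Sum Games with Hidden Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Policy Iteration obtains its expert by searching in a trust region around a reactive policy. We study the cost of this search in two-player zero-sum games with hidden information and perfect recall. The planner can simulate the game and sample hidden histories from the reactive policies' posterior. The game has $H$ stages, at most $A$ actions per decision, and cost in $[0,1]$.

When each player's likelihood ratio to its reactive policy is bounded by $C$, we give an $\epsilon$-minimax planner that makes $(AH)^{O(C^3/\epsilon^2)}$ calls, regardless of the number of states or observations. With uniform reactive policies and $C=A^H$, this covers unrestricted games at a cost doubly exponential in $H$.

We prove that the double exponential is necessary. With polynomially many actions, every planner with error $1/3$ needs at least $2^{2^{H-1}-3}$ calls in some game. In fully observed games, a single exponential suffices. For two actions and error $1/3$, our bounds determine $\log\log$ of the optimal number of calls up to a factor $O(\log H)$.

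## 1 Introduction

Expert Iteration [1] and AlphaGo Zero [2] train a fast policy to imitate a slow search. Sun, Gordon, Boots and Bagnell [3] formalize this loop as Dual Policy Iteration (DPI). They restrict the search to a trust region around the fast policy, and they assume a solver for the restricted problem. Their motivating examples have an opponent. In their application to robust control, the identity of the environment is hidden. We ask what the solver costs when an opponent and hidden information are both present.

Under full observation there is a classical bound. Sparse sampling plays near-optimally with $(AH/\epsilon)^{O(H)}$ simulator calls, however many states there are [4, 5]. Its recursion fails under hidden information. A good action depends on how the opponent behaves in situations that the player cannot rule out. That behavior depends in turn on the player's behavior in situations that the opponent cannot rule out. Standard sound methods handle this regress by solving a subgame closed under common knowledge [6, 7], which can be as large as the whole game.

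We give the planner a *belief sampler*, which draws a hidden history consistent with a player's information under the reactive policies. In this model we prove three results.

1. **Search can be independent of the size of the game.** When both players stay in likelihood-ratio trust regions of fixed radius, the cost at fixed accuracy is also polynomial in the horizon (Theorem 4.1).
2. **Hidden information costs a second exponential.** At constant accuracy, unrestricted games with polynomially many actions need $2^{2^{\Omega(H)}}$ calls (Theorem 5.1). Trust regions of radius $\alpha=\log C$ need $2^{2^{\Omega(\alpha/\log\alpha)}}$ calls once $H\ge\alpha$ (Corollary 5.2).
3. **Accuracy is expensive even in one stage.** One-stage games with $\mathrm{poly}(1/\epsilon)$ actions need $2^{\Omega(1/\epsilon)}$ calls (Theorem 5.4).

The lower bounds hold for all adaptive randomized planners and use no complexity assumption. To our knowledge, neither a size-independent guarantee nor a doubly exponential lower bound was known for search in such games.

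## 2 Preliminaries

**Games.** All games are finite. At each stage $h=1,\dots,H$, nature draws an outcome that may depend on everything so far. The outcome gives each player a private observation. The players then simultaneously choose actions $a_h^1,a_h^2$, each from at most $A$ options, where $A\ge2$. Turn-based games are a special case.

The *history* $s_h$ records everything before the actions of stage $h$. The *information set* $I_h^i$ records player $i$'s own observations and earlier actions, so recall is perfect. At the terminal history $z$, player 1 pays $c(z)\in[0,1]$ to player 2. A policy maps information sets to action distributions. We write $J(x,y)$ for the expected cost under policies $x$ and $y$.

**Trust regions.** Fix reactive policies $\pi^1,\pi^2$, and delete the actions to which they give probability zero. Let $\mu$ be the law of $z$ under these policies. For a policy $x$ of player $i$, define
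$$r_x(z)=\prod_{h=1}^H\frac{x(a_h^i\mid I_h^i)}{\pi^i(a_h^i\mid I_h^i)},\qquad\text{so that}\qquad J(x,y)=\mathbb E_\mu[c\,r_xr_y]. \tag{1}$$
Given $C_1,C_2\ge1$, put $C=\max(C_1,C_2)$ and
$$\mathcal T_i=\{x: r_x\le C_i\text{ on the support of }\mu\},\qquad J^*=\min_{x\in\mathcal T_1}\max_{y\in\mathcal T_2}J(x,y).$$
The trust regions of [3] average a divergence over visited states. In a game that average depends on the opponent, so we use a pointwise bound. It implies a trajectory KL divergence of at most $\log C_i$ against every opponent.

If the reactive policies are uniform and $C_1=C_2=A^H$, every policy is allowed and $J^*$ is the value of the game. We call this case *unrestricted*.

**Planners.** A planner knows $H,A,C_1,C_2,\epsilon$ and plays one episode as player 1. It accesses the game through three oracles.

- $\mathrm{Step}(s_h,a^1,a^2)$ samples $s_{h+1}$, or returns the cost if $h=H$.
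- $\mathrm{Belief}(I)$ samples $s_h$ from $\mu(\cdot\mid I)$, for a stage-$h$ information set $I$ of either player. $\mathrm{Belief}(\emptyset)$ samples $s_1$.
- $\mathrm{Policy}(I)$ returns the vector $\pi^i(\cdot\mid I)$.

Sampled histories are fully visible to the planner. It may call the oracles on these histories, their prefixes and their information sets, and on its own real information sets. It may keep memory during the episode.

A planner induces a mixture of policies, which by Kuhn's theorem is equivalent to a single policy $\eta$. The planner is *$\epsilon$-optimal* if
$$\max_{y\in\mathcal T_2}J(\eta,y)\le J^*+\epsilon. \tag{2}$$

Some access to beliefs is needed for any size-independent result. Suppose nature shows the player one of very many symbols, and the good action is a random function of that symbol. Forward simulation from the start then almost never reproduces the real symbol.

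## 3 Search by Iterating on Likelihood Ratios

By (1), the cost is bilinear in the two likelihood ratios. We optimize these ratios in $L^2(\mu)$, whose inner product and norm we denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. All expectations are then taken under the fixed reactive policies, so beliefs under the improved policies are never needed.

### 3.1 Updating the Ratios with Disadvantages

Let $D_i$ be the space of functions
$$d(z)=\sum_{h=1}^H d_h(I_h^i,a_h^i)\qquad\text{with}\qquad\sum_a\pi^i(a\mid I)\,d_h(I,a)=0\ \text{ for all }h,I.$$
Telescoping the product in (1) shows that $r_x\in1+D_i$. Since $\mathbb E_\mu r_x=1$, every $x\in\mathcal T_i$ satisfies $\|r_x-1\|^2\le C$.

For a function $g$ of the terminal history, let $Q_g(I,a)=\mathbb E_\mu[g\mid I,a]$ and
$$\Pi_i g=\sum_{h=1}^H\Big(Q_g(I_h^i,a_h^i)-\sum_a\pi^i(a\mid I_h^i)\,Q_g(I_h^i,a)\Big). \tag{3}$$
This is the sum of the disadvantages of $\pi^i$ for the cost $g$. It is also the orthogonal projection of $g$ onto $D_i$ (Lemma A.1).

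Define $\widehat\Pi_i g$ by replacing each $Q_g(I,a)$ in (3) with the average of $g$ over $H$ independent samples from $\mu(\cdot\mid I,a)$. One sample takes a Belief call and a rollout, at most $4H$ calls in all.

### 3.2 Recovering $\eta$ by Clipping

A function $w\in1+D_i$ need not lie in $[0,C_i]$. Let $\mathrm{clip}_i$ denote truncation to that interval. Let $w_{(h)}$ be the partial sum of $w$ through stage $h$, with $w_{(0)}=1$.

We define a policy $\mathrm{Round}_i(w)$ stage by stage, starting from $M_0=1$. At a stage-$h$ information set $I$, choose a real $\tau$ such that
$$M_h(I,a)=\mathrm{clip}_i\big(w_{(h)}(I,a)+\tau\big)\quad\text{satisfies}\quad\sum_a\pi^i(a\mid I)M_h(I,a)=M_{h-1}. \tag{4}$$
Such a $\tau$ exists because the sum varies continuously from $0$ to $C_i$. Play $a$ with probability $\pi^i(a\mid I)M_h(I,a)/M_{h-1}$, or follow $\pi^i$ if $M_{h-1}=0$. The likelihood ratio of this policy is $M_H$, so the policy belongs to $\mathcal T_i$.

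### 3.3 Combining the Two Updates

Set $K=\lceil72C^3/\epsilon^2\rceil$, $\kappa=\epsilon/(36C^2)$ and $w_1^1=w_1^2=1$. For $k=1,\dots,K$:

1. Let $\bar w_k^i=\mathrm{clip}_i(w_k^i)$.
2. With $\operatorname{sgn}(0)=0$, form
$$g_k^1=c\,\bar w_k^2+2C\operatorname{sgn}(w_k^1-\bar w_k^1),\qquad g_k^2=-c\,\bar w_k^1+2C\operatorname{sgn}(w_k^2-\bar w_k^2).$$
3. Let $w_{k+1}^i=w_k^i-\kappa\,\widehat\Pi_ig_k^i$, using fresh samples.

Before the episode, the planner draws $k$ uniformly from $\{1,\dots,K\}$. It then plays $\mathrm{Round}_1(w_k^1)$.

The iterates are defined on the whole game, but the planner evaluates them recursively and only where needed. It draws the samples for an iteration, information set and action on first use, and stores them. This has the same distribution as drawing all samples in advance.

**Connections to previous works.** Likelihood ratios are a rescaling of the sequence form [8]. Step 3 is online gradient descent [9], and the penalty follows the treatment of constraints by Cutkosky and Orabona [10]. Evaluating a global iteration locally is the idea of Parnas and Ron [11]. Chen and Goldberg [12] solve optimal stopping with a nesting depth independent of the horizon. Recursive evaluation of stochastic gradient iterates has also been used for single-agent multistage problems [13, 14].

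## 4 Analysis of the Search Cost

**Theorem 4.1.** *For every game and pair of reactive policies as in Section 2, and every $\epsilon\in(0,1]$, the planner of Section 3.3 is $\epsilon$-optimal and its policy belongs to $\mathcal T_1$. It makes at most*
$$(AH)^{O(C^3/\epsilon^2)}$$
*oracle calls per episode.*

The proof is in Appendix A.2. The number of iterations is independent of the horizon because the trust region has radius at most $\sqrt C$ in $L^2(\mu)$, and because the rounding errors telescope across stages.

In the unrestricted case, the planner is $\epsilon$-optimal against all opponents and makes $(AH)^{O(A^{3H}/\epsilon^2)}$ calls. This is a counterpart of sparse sampling for hidden information. For smaller $C_2$, the guarantee covers only opponents in $\mathcal T_2$.

The theorem also applies to a worst-case version of the robust problem of [3]. Let player 2 secretly select one of $m$ environments, with $\pi^2$ uniform and $C_2=m$. Given the Belief oracle, the planner minimizes the worst environment's cost to within $\epsilon$, among all history-dependent policies in $\mathcal T_1$.

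## 5 Hard Instances of Search

Both constructions use a field $\mathbb F$ of size $q$ and *levels* $0,\dots,L$.

- An action is a polynomial over $\mathbb F$ of degree at most $5$.
- An observation consists of a level and an independent uniform *nonce* from a very large finite set. The level of an information set is that of its latest observation.
- A table $\Lambda$ assigns a polynomial of degree at most $5$ to each possible information set of positive level. The two players have separate entries.
- The *error* of action $a$ at $I$ is the polynomial $e=a-\Lambda(I)$. At level $0$ the error is defined to be zero.
- At the start, nature draws a uniform pair $(u,v)$ of distinct nonzero elements of $\mathbb F$. It is part of the history, but neither player observes it.

Each table defines one game, and the planner learns about the table only through the oracles. The reactive policies are uniform. A player is *truthful* if all its errors are zero.

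The rules below depend on actions only through their errors and treat the players alike. Relabeling actions by errors therefore gives a symmetric game, whose value is $1/2$.

### 5.1 The Bisection Game

Let $L=2^{H-1}$, and let $q$ be the power of two in $(100H,200H]$.

1. At stage 1, both players act at level $L$. Set $(\mathrm{lo},\mathrm{hi})=(0,L)$.
2. At each later stage, both act at level $\ell=(\mathrm{lo}+\mathrm{hi})/2$. If their errors agree at $u$, the test *passes* and $\mathrm{lo}$ becomes $\ell$. Otherwise $\mathrm{hi}$ becomes $\ell$.
3. At the end, $\mathrm{hi}=\mathrm{lo}+1$. Let $e^i_\ell$ be player $i$'s error at level $\ell$, with $e^i_0=0$. Player $i$ is *caught* if
$$e^i_{\mathrm{hi}}(v)\ne e^{3-i}_{\mathrm{lo}}(0).$$

The cost is $1$ if only player 1 is caught, $0$ if only player 2 is caught, and $1/2$ otherwise.

**Theorem 5.1.** *Let $H\ge3$. Suppose a planner is $1/3$-optimal in every unrestricted game with $H$ stages and at most $(200H)^6$ actions. Then, in the worst case, it makes at least $2^{2^{H-1}-3}$ calls before its first move.*

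The proof is in Appendices A.3 and A.4. Against a truthful opponent, an error at level $L$ is usually fatal, because bisection finds adjacent levels where the player changes from correct to incorrect. The planner must therefore recover its first table entry. We show that the number of entries involved in doing so at least doubles with each lower level.

**Corollary 5.2.** *Consider games with two actions, and let $N$ be the least worst-case number of calls per episode of a $1/3$-optimal planner.*

*(a) If $C_1=C_2=e^\alpha$, $\alpha$ is sufficiently large and $H\ge\alpha$, then*
$$2^{2^{\Omega(\alpha/\log\alpha)}}\le N\le H^{2^{O(\alpha)}}.$$

*(b) In the unrestricted case, $\ \Omega(H/\log H)\le\log\log N\le O(H)$.*

The lower bound also limits DPI loops in which imitation reproduces the expert exactly.

**Corollary 5.3.** *Let $\pi_0$ be uniform for both players. Suppose each action of $\pi_{n+1}$ is sampled by a procedure with the access of Section 2, using at most $b\ge1$ oracle calls and at most $b$ actions sampled from $\pi_n$. If $\pi_n$ is $1/3$-optimal in all the games of Theorem 5.1, then*
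$$n\ge\frac{2^{H-1}-3}{\log_2(2b)}.$$

Such a loop needs exponentially many rounds even with a search budget of $2^{\mathrm{poly}(H)}$ per move.

### 5.2 A One-Stage Game

Let $L\ge3$, let $q$ be the power of two in $(10L,20L]$, and put $\delta=5/(q-1)$. Nature draws $\ell\in\{1,\dots,L\}$ with probability $p_\ell$ proportional to $(1-\delta)^\ell$. A uniformly chosen *upper* player observes level $\ell$, and the *lower* player observes level $\ell-1$. The roles are not announced.

The upper player loses if $e^{\mathrm{upper}}(v)\ne e^{\mathrm{lower}}(0)$. The cost is $1$ if player 1 loses, $0$ if player 2 loses, and $1/2$ otherwise.

**Theorem 5.4.** *Let $0<\epsilon\le1/27$. Suppose a planner is $\epsilon$-optimal in every unrestricted one-stage game with at most $(3/\epsilon)^6$ actions. Then it makes at least $2^{\lfloor1/(9\epsilon)\rfloor-3}$ calls in the worst case.*

The proof is in Appendix A.5. In particular, no planner has cost polynomial, or even quasi-polynomial, in $A$, $H$, $C$ and $1/\epsilon$ jointly.

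### 5.3 Additional Related Works

The closest construction is the refereed game of Feige and Kilian [15]. They combine bisection with private polynomial checks to show that short games with hidden information capture EXP, and we borrow that design. Their games have succinct descriptions and can be solved in single exponential time. Our bound concerns games of arbitrary size, and it must withstand a planner that resamples hidden histories. The counting argument of Lemma A.4 handles this. Hiding a value as the constant term of a polynomial is Shamir's secret sharing [16]. Long chains of beliefs are also known to affect play in Rubinstein's electronic mail game [17] and in zero-sum games with many actions [18].

Several algorithms avoid common-knowledge subgames. Knowledge-limited subgame solving [19] truncates the hierarchy of knowledge, and it can be exploitable without further safeguards. The update-equivalence framework [20] implements a policy update at decision time from sampled histories, and Jacob et al. [21] regularize search toward a reference policy. These works do not give a size-independent bound for achieving (2) in sequential games with hidden information. SmoothCruiser [22] and the multilevel estimators of [23] are independent of the number of states, but they assume full observation.

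## 6 Conclusion

Given a belief sampler, the search step of DPI can be carried out in zero-sum games with hidden information at a cost independent of their size. At fixed accuracy, fixed likelihood-ratio trust regions for both players make this cost polynomial in the horizon. The cost is doubly exponential in the radius, up to a logarithmic factor in the top exponent.

We have not closed that logarithmic gap, which comes from the field size needed to make every bisection test reliable. Our exponent $C^3/\epsilon^2$ is not optimized. We also assume exact belief samples, and the effect of learned beliefs remains to be analyzed.

## A Missing Proofs

### A.1 Useful Lemmas

**Lemma A.1.** *The map $\Pi_i$ is the orthogonal projection onto $D_i$. If $|g|\le G$, then $\widehat\Pi_ig\in D_i$ and, in expectation over the samples,*
$$\mathbb E\,\widehat\Pi_ig=\Pi_ig,\qquad\mathbb E\|\widehat\Pi_ig\|^2\le2G^2.$$

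**Proof.** We drop the player index from $I_h$ and $a_h$. Both $\Pi_ig$ and $\widehat\Pi_ig$ belong to $D_i$ by construction.

For $j<h$, perfect recall makes $(I_j,a_j)$ a function of $I_h$. A stage-$h$ term of an element of $D_i$ has conditional mean zero given $I_h$. Terms from different stages are therefore orthogonal. For $d\in D_i$, this gives
$$\langle g,d\rangle=\sum_h\mathbb E_\mu\big[Q_g(I_h,a_h)\,d_h(I_h,a_h)\big]=\langle\Pi_ig,d\rangle,$$
which proves the first claim.

Each sample average $\widehat Q_g(I,a)$ is unbiased and has variance at most $G^2/H$. Centering does not increase a second moment, so orthogonality gives
$$\mathbb E\|\widehat\Pi_ig-\Pi_ig\|^2\le\sum_h\mathbb E\,\mathbb E_\mu\big[(\widehat Q_g-Q_g)^2(I_h,a_h)\big]\le G^2.$$
Adding $\|\Pi_ig\|^2\le G^2$ completes the proof. $\square$

**Lemma A.2.** *Let $w\in1+D_i$, $\bar w=\mathrm{clip}_i(w)$ and $x=\mathrm{Round}_i(w)$. Then*
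$$\mathbb E_\mu|r_x-\bar w|\le\mathbb E_\mu|w-\bar w|.$$

**Proof.** Let $\phi_-(t)=\max(-t,0)$ and $\phi_+(t)=\max(t-C_i,0)$. Then
$$\mathrm{clip}_i(t)=t+\phi_-(t)-\phi_+(t),\qquad|t-\mathrm{clip}_i(t)|=\phi_-(t)+\phi_+(t).$$
Since $\mathbb E_\mu[w_{(h)}\mid I_h]=w_{(h-1)}$, convexity shows that
$$\Delta_h^\pm=\mathbb E_\mu[\phi_\pm(w_{(h)})\mid I_h]-\phi_\pm(w_{(h-1)})\ge0.$$

Put $R_h=M_h-\mathrm{clip}_i(w_{(h)})$. At a fixed information set, all actions share the shift $\tau$ in (4). Hence $R_h$ is nonnegative for all actions or nonpositive for all actions, and
$$\mathbb E_\mu\big[|R_h|\,\big|\,I_h\big]=\big|\mathbb E_\mu[R_h\mid I_h]\big|=|R_{h-1}-\Delta_h^-+\Delta_h^+|\le|R_{h-1}|+\Delta_h^-+\Delta_h^+.$$
Take expectations and sum over $h$. Since $R_0=0$ and $\phi_\pm(1)=0$, we obtain $\mathbb E_\mu|R_H|\le\mathbb E_\mu[\phi_-(w)+\phi_+(w)]$. Finally, $R_H=r_x-\bar w$. $\square$

### A.2 Proof of Theorem 4.1

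**Regret.** Let $r$ be the likelihood ratio of a fixed policy in $\mathcal T_i$. The update gives
$$\|w_{k+1}^i-r\|^2=\|w_k^i-r\|^2-2\kappa\langle\widehat\Pi_ig_k^i,w_k^i-r\rangle+\kappa^2\|\widehat\Pi_ig_k^i\|^2.$$
We have $w_k^i-r\in D_i$, $|g_k^i|\le3C$ and $\|1-r\|^2\le C$. Apply Lemma A.1 conditionally on the earlier iterations, and sum over $k$:
$$\frac1K\sum_{k=1}^K\mathbb E\langle g_k^i,w_k^i-r\rangle\le\frac{C}{2\kappa K}+9\kappa C^2\le\frac\epsilon2. \tag{5}$$

**Optimality.** Fix $x\in\mathcal T_1$ and $y\in\mathcal T_2$, and put $\theta_k^i=\mathbb E_\mu|w_k^i-\bar w_k^i|$. For any $r\in[0,C_i]$, we have
$$\operatorname{sgn}(w_k^i-\bar w_k^i)(w_k^i-r)\ge|w_k^i-\bar w_k^i|.$$
The penalty thus contributes at least $2C\theta_k^i$ to the inner product in (5). Replacing $w_k^i$ by $\bar w_k^i$ in the remaining term changes it by at most $C\theta_k^i$. Therefore
$$\langle g_k^1,w_k^1-r_x\rangle\ge\mathbb E_\mu[c\,\bar w_k^2(\bar w_k^1-r_x)]+C\theta_k^1,$$
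$$\langle g_k^2,w_k^2-r_y\rangle\ge\mathbb E_\mu[c\,\bar w_k^1(r_y-\bar w_k^2)]+C\theta_k^2.$$

Let $\eta_k^i=\mathrm{Round}_i(w_k^i)$. By (1) and Lemma A.2,
$$J(\eta_k^1,y)\le\mathbb E_\mu[c\,\bar w_k^1r_y]+C\theta_k^1,\qquad J(x,\eta_k^2)\ge\mathbb E_\mu[c\,r_x\bar w_k^2]-C\theta_k^2.$$
The two inner products therefore sum to at least $J(\eta_k^1,y)-J(x,\eta_k^2)$. Choose $x$ to attain $J^*$, so that $J(x,\eta_k^2)\le J^*$. Then (5) yields
$$J(\eta,y)=\frac1K\sum_{k=1}^K\mathbb E\,J(\eta_k^1,y)\le J^*+\epsilon.$$
The likelihood ratio of $\eta$ is an average of ratios bounded by $C_1$, so $\eta\in\mathcal T_1$.

**Cost.** Let $W_k$ be the largest number of calls needed to evaluate the first $k$ iterates of both players at a sampled terminal history. Then $W_1=0$.

One more iteration involves $2H$ information sets. Each needs one Policy call, at most $AH$ samples, and the previous iterates at those samples. Thus
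$$W_{k+1}\le W_k+2H\big(1+AH(4H+W_k)\big),$$
which gives $W_K\le(AH)^{O(K)}$.

Rounding along the real episode needs only the estimates at the planner's own $H$ information sets, for at most $K$ iterations. The total is at most
$$KH\big(1+AH(4H+W_K)\big)=(AH)^{O(K)}.$$
Every call is made at a real information set or within a previously sampled history, as the model requires. $\square$

### A.3 Recovering a Table Entry

This subsection applies to both games of Section 5. Draw the entries of $\Lambda$ independently and uniformly. Suppose the planner's first real information set $I^*$ has level $L$. We consider only the calls made before its first move.

**Lemma A.3.** *The oracles can be simulated exactly from randomness independent of $\Lambda$ and linear queries of the following forms. In each query, the information sets lie on one sampled history, and $(u,v)$ is that history's hidden pair.*

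1. *$\Lambda(I)(u)-\Lambda(I')(u)$, where $I,I'$ belong to different players and have the same stage and level.*
2. *$\Lambda(I)(v)-\Lambda(I')(0)$, where $I,I'$ belong to different players and have levels $\ell$ and $\ell-1\ge1$.*
3. *$\Lambda(I)(v)$, where $I$ has level $1$.*

**Proof.** Policy calls do not depend on $\Lambda$. Given the actions, a bisection test is decided by a query of form 1. The final comparisons are decided by queries of forms 2 and 3. This handles Step.

In the one-stage game, Belief does not depend on $\Lambda$. In the bisection game, all feasible histories of a given stage have equal probability under $\mu$. So $\mathrm{Belief}(I)$ is uniform on the histories compatible with $I$.

The levels recorded in $I$ specify the outcomes of the earlier tests. At each test, exactly $q^5$ of the opponent's $q^6$ actions pass, whatever happened before. We can therefore sample the history in order. Draw $(u,v)$, the opponent's nonces and its untested first action uniformly. At each completed test, draw the opponent's action uniformly among those giving the recorded outcome. Each such draw needs one query of form 1. $\square$

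**Lemma A.4.** *If the nonce set is large enough, a planner making fewer than $2^{L-3}$ calls plays $\Lambda(I^*)$ with probability at most $0.02$.*

**Proof.** At most $2H\cdot2^L$ nonces are drawn, including that of $I^*$. Choose the nonce set so that they are all distinct with probability at least $0.99$. We show that, on this event, the queries of Lemma A.3 span no nonzero linear functional of $\Lambda(I^*)$ alone.

*Step 1: sessions.* Each Belief call starts a *session*. The session consists of the returned history, its prefixes, and all histories later obtained from these by repeated Step calls. All histories in a session share one pair $(u,v)$.

The *guests* of a session started by $\mathrm{Belief}(I)$ are $I$ and its predecessors. They belong to one player and have distinct levels. A session started by $\mathrm{Belief}(\emptyset)$ has no guests.

Every other information set in the session ends in a newly drawn nonce, and we call the session its *home*. Each information set encountered, except $I^*$, has exactly one home. It can be a guest only in sessions that start after its home started.

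*Step 2: variables.* A *variable* is a pair $(I,\xi)$, where $I$ is an encountered information set of positive level and $\xi\in\mathbb F$. It stands for $\Lambda(I)(\xi)$. If $I$ has level $\ell$, the *rank* of $(I,\xi)$ is $\ell$ when $\xi\ne0$ and $\ell+1$ when $\xi=0$.

Call $(I,\xi)$ *tied* if $I\ne I^*$ and $\xi\in\{0,u,v\}$, where $(u,v)$ is the pair of the home of $I$. All other variables are *free*.

*Step 3: components.* For each session, with its pair $(u,v)$, form the following groups of variables.

- For each history whose two current information sets $I,I'$ have the same level, take the group $\{(I,u),(I',u)\}$.
- For each player $i$ and each $1\le\ell\le L$, take one group. It contains $(I,v)$ for all of player $i$'s level-$\ell$ sets $I$ in the session. If $\ell\ge2$, it also contains $(I',0)$ for all of the other player's level-$(\ell-1)$ sets $I'$ in the session.

The groups of one session are disjoint, since $0,u,v$ are distinct and Step draws new nonces for both players. Each group has a single rank. Each contains at most one variable of a guest, because guests belong to one player and have distinct levels. Every query of form 1 or 2 is a difference of two variables in one group.

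Begin with all variables isolated, and connect each group, processing sessions in the order in which they started. When a group is added, its non-guest variables are tied and still isolated. The group attaches them to at most one other variable. By induction, **each connected component contains at most one free variable.**

*Step 4: counting.* Suppose a linear combination of the queries is a nonzero functional of $\Lambda(I^*)$ alone. Collect its coefficients by variable, writing it as
$$\sum_{I,\xi}\lambda(I,\xi)\,\Lambda(I)(\xi).$$
Queries of form 3 have rank $1$. Hence $\lambda$ sums to zero on every component of rank at least $2$.

The variable $(I^*,0)$ has rank $L+1$ and is isolated, so its coefficient is zero. Thus $I^*$ has a free variable of rank $L$ with nonzero coefficient.

Call $I\ne I^*$ *active* if $\lambda(I,\cdot)\ne0$. For such an $I$, the sum $\sum_\xi\lambda(I,\xi)f(\xi)$ vanishes for every polynomial $f$ of degree at most $5$. Evaluations at six distinct points are linearly independent. So an active set has at least seven nonzero coefficients, and at least four of them are on free variables.

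Let $n_\ell$ count the active sets of level $\ell$, and fix $2\le\ell\le L$. At least $4n_\ell+\mathbf 1\{\ell=L\}$ free variables of rank $\ell$ have nonzero coefficients. They lie in distinct components by Step 3. The coefficients on each of these components sum to zero, so each also contains a tied variable with nonzero coefficient.

An active set of level $\ell$ supplies at most two tied variables of rank $\ell$. An active set of level $\ell-1$ supplies at most one. Hence
$$4n_\ell+\mathbf 1\{\ell=L\}\le2n_\ell+n_{\ell-1}.$$
It follows that $n_{L-1}\ge1$ and $n_{\ell-1}\ge2n_\ell$, so $n_1\ge2^{L-2}$. Each call creates at most two information sets of level $1$. This contradicts the bound on the number of calls.

*Step 5: adaptivity.* Fix all randomness other than $\Lambda$. Each linear query is then determined by the earlier answers. Given all the answers, $\Lambda$ is therefore uniform on the affine subspace that they define.

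The answers also determine the planner's move and whether the nonces were distinct. If they were, no nonzero functional of $\Lambda(I^*)$ is constant on this subspace, so $\Lambda(I^*)$ is still uniform. The success probability is at most $0.01+q^{-6}\le0.02$. $\square$

### A.4 Proofs of Theorem 5.1 and Its Corollaries

**Proof of Theorem 5.1.** The bisection game has $q^6\le(200H)^6$ actions and value $1/2$. Suppose the planner always makes fewer than $2^{L-3}$ calls before its first move. Let player 2 be truthful.

Fix $\Lambda$, the real nonces, and the randomness of the planner and the oracles. The planner's actions are then determined by the outcomes of the real tests.

Consider an ideal run in which a test passes exactly when the planner's error is the zero polynomial. This run does not depend on the real pair $(u,v)$. Its nonzero errors have at most $5H$ roots in total. With probability at least
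$$1-\frac{10H}{q-1}\ge0.9,$$
neither $u$ nor $v$ is among these roots. On that event, the real and ideal runs agree by induction on the stage.

In the ideal run $e^1_{\mathrm{lo}}=0$, so player 2 is not caught. If also $e^1_L\ne0$, then $e^1_{\mathrm{hi}}\ne0$. Hence $e^1_{\mathrm{hi}}(v)\ne0$, player 1 is caught, and the cost is $1$.

By Lemma A.4, $e_L^1=0$ has probability at most $0.02$ for a random table. The expected cost, averaged over tables, is therefore at least $0.88$. For some table it exceeds $1/2+1/3$, so the planner is not $1/3$-optimal. $\square$

**Proof of Corollary 5.2.** The upper bounds follow from Theorem 4.1 with $C=e^\alpha$ and $C=2^H$, respectively.

For the lower bounds, take the bisection game with $H_0$ stages. Have the players spell out each action one bit per stage, with no new observations until the action is complete. The resulting game has two actions, value $1/2$, and $H_1=6H_0\log_2q=O(H_0\log H_0)$ stages.

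Each of its oracle calls can be simulated with at most one call to the original game. In particular, Belief in the middle of an action appends the player's recorded bits and uniform bits for the opponent. The bound $2^{2^{H_0-1}-3}$ therefore applies to the calls made in an episode.

Every policy in this game has likelihood ratio at most $2^{H_1}$. For (a), take the largest $H_0$ with $H_1\le\alpha$, so that the trust regions contain all policies. For (b), take the largest $H_0$ with $H_1\le H$. In both cases, pad the game to $H$ stages with forced moves. $\square$

**Proof of Corollary 5.3.** Unrolling the recursion turns $\pi_n$ into a planner. Its number of calls per move satisfies $N_0\le1$ and $N_{n+1}\le b+bN_n$, so $N_n\le(2b)^n$. Apply Theorem 5.1. $\square$

### A.5 Proof of Theorem 5.4

Take $L=\lfloor1/(9\epsilon)\rfloor\ge3$. The one-stage game has value $1/2$ and at most $(20L)^6\le(3/\epsilon)^6$ actions. Also $\delta\le1/(2L)$.

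Let player 2 be truthful. Let $\rho_\ell$ be the probability that the planner's error is nonzero when it observes level $\ell$, so that $\rho_0=0$. Given its observation, its action is independent of $v$ and of its role.

As the upper player, the planner loses with probability at least $1-\delta$ whenever its error is nonzero. As the lower player, it can win only when its error is nonzero. Since $p_{\ell+1}=(1-\delta)p_\ell$,
$$J-\frac12\ge\frac14\Big(\sum_{\ell=1}^L(1-\delta)p_\ell\rho_\ell-\sum_{\ell=1}^{L-1}p_{\ell+1}\rho_\ell\Big)=\frac{(1-\delta)p_L\rho_L}{4}\ge\frac{\rho_L}{8L}.$$
The last step uses $(1-\delta)p_L\ge(1-\delta)^L/L\ge1/(2L)$.

Suppose the planner always makes fewer than $2^{L-3}$ calls. Lemma A.4 then gives a table with $\rho_L\ge0.98$. For that table $J-1/2>1/(9L)\ge\epsilon$, so the planner is not $\epsilon$-optimal. $\square$
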